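# Joint Rate Control and Scheduling Is Hard to Approximate on a Line with Unequal Antenna Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

When link rates are proportional to the signal-to-interference ratio, the joint rate control and scheduling algorithm of Lin and Shroff searches $2^N$ power allocations in every time slot. We study how much is lost when only polynomial time is available. We assume fourth-power path loss, a prescribed set of links, and antenna gains that may differ between nodes. Unless P = NP, neither the scheduling subproblem nor the geometric mean of the proportionally fair rates can be approximated within any constant factor. This holds even when the nodes lie on a line, have equal power limits, and send to a single base station. If 3SAT has no randomized subexponential algorithm, the loss is at least $(\log N)^c$ for some $c>0$. We also give randomized $O(\log^5 N)$-approximations for both problems in every metric space, so this lower bound can be improved only in its exponent.

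## 1 Introduction

A multihop wireless network must control rates, routes and powers together in order to use its full capacity. Lin and Shroff [1] showed that duality separates this task into a simple problem for each user and one maximum-weight scheduling problem of the kind studied in [2, 3]. Nearly all of the computation lies in scheduling. For the CDMA model of [4], where the rate of a link is proportional to its signal-to-interference ratio (SIR), they solve it by a search of complexity $O(2^N)$. They suggest clustering for large networks and leave the study of simple approximations to future work. In their other model, where schedules are matchings, this program succeeds: the greedy schedule loses at most a factor of two [5].

It is natural to ask whether a constant factor is also possible with power control. For arbitrary gain matrices, related problems are known to be intractable [6, 7]. However, physical gains decay with distance, and geometry has so far led to good approximations. When each link must reach a minimum SIR, scheduling in the plane is NP-hard [8], but the largest feasible set of links can be approximated within a constant [7, 9]. Weighted and multi-rate versions have logarithmic or much smaller ratios [10, 11]. Halldórsson and Tonoyan [11] remarked that not even APX-hardness was known for any such geometric problem. We know of no published superconstant lower bound in a fixed dimension with a fixed path-loss exponent.

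In this work, we prove such a bound for the model of [1, Section 4.1], with all nodes on a line. It applies to the rate control problem itself, so it cannot be avoided by abandoning the dual approach. Our networks have a prescribed link set, unequal antenna gains, and many links of very low SIR. All three are allowed in that model. The simulations in [1] use identical antennas and allow all links, and our lower bound does not cover that narrower case.

The construction places many copies of one hard instance at different scales of a Cantor set. Interference within a scale caps the rate that the scale can deliver. Interference between scales forces them to use disjoint parts of the set. If the instance has a solution, each scale reaches a constant fraction of its cap on a tiny part, and all scales can work together. Otherwise each scale needs a much larger part, and only a few of them can be useful.

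Superimposing copies of a hard instance to obtain a logarithmic gap has a precedent in unique coverage [12], and expanding label cover is used in [13]. Our label cover instances are assembled from the tools of [14, 15], and our algorithm uses the embedding of [16]. The main new step is the geometric reduction.

Section 2 gives the model. We prove the lower bound in Section 3, present the upper bound in Section 4, and conclude in Section 5.

## 2 The System Model

There are $N$ nodes at distinct points of a metric space, and a set $\mathcal L$ of allowed links. Node $i$ has antenna gain $g_i>0$, and the path gain is

$$G(i,j)=g_i\,g_j\,\mathrm{dist}(i,j)^{-4},\qquad G(i,i)=\infty .$$

This is the usual two-ray law. The powers $P_{ij}\ge0$ satisfy $\sum_jP_{ij}\le P_{i,\max}$. After normalizing the bandwidth, the rate of link $(i,j)$ is

$$r_{ij}=\mathrm{SIR}_{ij}=\frac{G(i,j)P_{ij}}{N_0+\sum_{(k,h)\ne(i,j)}G(k,j)P_{kh}}, \tag{1}$$

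where $N_0>0$ and $\infty\cdot0=0$. (The denominator is printed with $G(k,h)$ in [1]. We use the intended gain to the receiver $j$.) Let $\mathcal R$ be the set of these rate vectors.

Each of $S$ users has a source, a destination and a rate limit $M_s$. The capacity region $\Lambda$ consists of the user rates $\vec x$ that can be routed with link loads at most some vector of the convex hull $\mathrm{Co}(\mathcal R)$. We consider the proportionally fair *rate control problem*

$$\max\ \sum_s\ln x_s\quad\text{subject to}\quad \vec x\in\Lambda,\ x_s\le M_s, \tag{2}$$

and the *scheduling problem* with weights $w_{ij}\ge0$,

$$\max_{\vec r\in\mathcal R}\ \sum_{(i,j)\in\mathcal L}w_{ij}r_{ij}. \tag{3}$$

These are problems (1) and (22) of [1], the first with logarithmic utilities. All data are rational.

An algorithm approximates (3) within $\rho$ if it attains $1/\rho$ of the optimal weight. It approximates (2) within $\rho$ if it returns feasible rates whose geometric mean is at least $1/\rho$ of the optimal geometric mean.

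A *schedule* is a set of links with distinct transmitters, each used at full power. As observed in [1, 4], schedules suffice. To see this, take any power assignment. Let each node $i$ independently choose link $(i,j)$ with probability $P_{ij}/P_{i,\max}$, and be silent with the remaining probability. Since (1) is convex in the interference, Jensen's inequality shows that the expected rate of every link is at least its original rate. Hence every vector of $\mathrm{Co}(\mathcal R)$ is dominated by a convex combination of rate vectors of schedules.

Our quantitative bound uses the following assumption, which is implied by the randomized exponential time hypothesis.

**Assumption H:** For some $\delta>0$, no bounded-error randomized algorithm decides 3SAT formulas of size $n$ in time $2^{O(n^\delta)}$.

## 3 The Lower Bound

In this section we prove our main result.

**Proposition 1** *Restrict attention to networks on a line with $N_0=P_{i,\max}=1$, in which all users have the same destination, all routes have three hops, and all distances and antenna gains lie between $N^{-C}$ and $N^{C}$, for a suitable absolute constant $C$.*

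*a) Unless P = NP, no polynomial-time algorithm approximates (2) or (3) within any constant.*

*b) Under Assumption H, there is $c>0$ such that no randomized polynomial-time algorithm approximates (2) or (3) within $(\log N)^c$.*

*c) For problem (3), both statements also hold with the Shannon rates $r_{ij}=\ln(1+\mathrm{SIR}_{ij})$.*

### 3.1 The Source of Hardness

A *label cover instance* consists of a bipartite multigraph $(U,V,E)$ that is regular on each side, a label set $[R]=\{1,\dots,R\}$ with $R\ge2$, and a partial map $\pi_e:[R]\to[R]$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $v$ to the label of $u$. The *value* is the largest fraction of edges that one labeling satisfies.

The instance is *$\lambda$-mixing* if, for all real functions $f$ on $U$ and $f'$ on $V$,

$$\mathbb E[f(u)f'(v)]\le \mathbb Ef\cdot\mathbb Ef'+\lambda\sqrt{\mathbb Ef^2\cdot\mathbb Ef'^2}, \tag{4}$$

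where $(u,v)$ is a uniformly random edge. Let $1/\eta\ge2$ be an integer. We call an instance *$\eta$-sound* if it is $\eta^2$-mixing and has value at most $\eta^{11}$. The following proposition is proved in Appendix A.

**Proposition 2** *There are reductions from 3SAT that map satisfiable formulas to instances of value 1, and unsatisfiable formulas to $\eta$-sound instances, with the following parameters.*

*a) For every fixed $\eta$, the running time is polynomial and $R$ is constant.*

*b) For every $\epsilon\in(0,1)$ there is $\beta\in(0,1)$ such that, on formulas of sufficiently large size $n$, the running time is at most $2^{n^\epsilon}$, $R\le n^\epsilon$, and $1/\eta=\lceil n^\beta\rceil$.*

To *clone* an instance, replace each vertex of $U$ by $a$ copies, each vertex of $V$ by $b$ copies, and each edge by the $ab$ edges between the copies of its ends. Choosing a random copy of each vertex shows that the value is unchanged. Averaging $f$ and $f'$ over copies shows that (4) is preserved. In particular, we may assume that $|U|=|V|$.

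We will need soundness for lists of labels that are short only on average, with agreements counted with multiplicity.

**Proposition 3** *In an $\eta$-sound instance, let $A_u,B_v\subseteq[R]$ satisfy $\mathbb E|A_u|\le1/\eta$ and $\mathbb E|B_v|\le1/\eta$. Then*

$$\mathbb E\,|A_u\cap\pi_e(B_v)|\le5\eta .$$

*Proof:* Let $T=\eta^{-5}$. Give each vertex with a nonempty list a random label from that list. An edge whose two lists have size at most $T$ is satisfied with probability at least $|A_u\cap\pi_e(B_v)|/T^2$. Hence such edges contribute at most $T^2\eta^{11}=\eta$.

On every edge, $|A_u\cap\pi_e(B_v)|\le\sqrt{|A_u||B_v|}$. Apply (4) to

$$f(u)=\sqrt{|A_u|}\,\mathbf 1\{|A_u|>T\},\qquad f'(v)=\sqrt{|B_v|}.$$

We have $\mathbb Ef\le\mathbb E|A_u|/\sqrt T\le\eta^{3/2}$ and $\mathbb Ef'\le\eta^{-1/2}$, and both second moments are at most $1/\eta$. Thus the edges with $|A_u|>T$ contribute at most $2\eta$. The same bound holds for the edges with $|B_v|>T$. *Q.E.D.*

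### 3.2 The Network

Fix $\eta$ and an instance with $|U|=|V|$. Call the pairs $(u,a)\in U\times[R]$ *left cells* and the pairs $(v,b)\in V\times[R]$ *right cells*. Let $\Omega$ be the set of all cells, and put

$$\Delta=|\Omega|=2R|U|,\qquad J=13\Delta^3/\eta,\qquad K=J^2,\qquad n_j=|E|K^{R-j}.$$

An *address* is a word in $\Omega^R$. For $1\le j\le R$, a *cluster of level $j$* is a word $\sigma\in\Omega^{j-1}$. Each cluster has its own receivers and senders.

- **Receivers.** For each right cell $(v,b)$ and each $\xi'\in\Omega^{R-j}$, there is one receiver with address $\sigma(v,b)\xi'$. Its antenna gain is $\Delta^4K^{R-j}/|E|$.

- **Senders.** For each edge $e=(u,v)$, each $a\in[R]$ and each pair $\xi,\xi'\in\Omega^{R-j}$, there are $(K/\Delta^2)^{R-j}$ senders of *type* $(e,a,\xi,\xi')$. They have address $\sigma(u,a)\xi$ and antenna gain 1.

- **Core links.** A sender of this type has a link to the receiver of $\sigma$ at $\sigma(v,b)\xi'$, for each $b$ with $\pi_e(b)=a$.

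Thus a cluster of level $j$ has $Rn_j$ senders.

We now place the nodes. Number the left cells $2,4,\dots,\Delta$ and the right cells $2\Delta+2,2\Delta+4,\dots,3\Delta$, and let $p(\cdot)$ denote this numbering. The nodes with address $\omega$ are spaced evenly in the unit interval that starts at

$$\sum_{i=1}^R p(\omega_i)J^{R-i}.$$

Since $J-1\ge3\Delta$, the terms after the $i$-th and the offset in the unit interval sum to at most $J^{R-i}$. Consider two nodes whose addresses agree before position $i$. Their distance is at most $3\Delta J^{R-i}$. It is at least $J^{R-i}$ if their $i$-th cells differ, and at least $\Delta J^{R-i}$ if one of these cells is left and the other is right.

For a sender $t$ of level $k$ and a receiver $y$ of level $j$, we have $n_kG(t,y)=\Delta^4K^{2R-j-k}\,\mathrm{dist}(t,y)^{-4}$. Therefore,

$$\tfrac1{81}\le n_jG(t,y)\le1\quad\text{if $t$ and $y$ belong to the same cluster,} \tag{5}$$

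$$n_kG(t,y)\ge\tfrac1{81}K^{2i-j-k}\quad\text{if their addresses agree before position $i$,} \tag{6}$$

$$n_kG(t,y)\le\Delta^4K^{2i-j-k}\quad\text{if their addresses first differ at position $i$.} \tag{7}$$

Finally, we add $R$ sources and one base station at the points $-1,\dots,-R-1$. User $j$ sends from source $j$ to the base station, with $M_j=N$. *Feeder links* join source $j$ to every sender of level $j$, and every receiver to the base station. There are fewer than $N$ of them. The $R+1$ new nodes get an antenna gain so large that each feeder link, used alone, has rate at least $2N$. We set $N_0=P_{i,\max}=1$.

Counting nodes gives

$$|E|K^{R-1}\le N\le|E|K^R. \tag{8}$$

In particular $K^R\le N^2$, so all distances and gains lie between fixed powers of $N$. The network can be built in time polynomial in $N$.

Give weight $\Delta^{1-j}$ to the core links of level $j$, and weight 0 to the feeder links. These weights have the form used by the node-centric solution of [1]. They are the differences of implicit costs equal to $\Delta^{1-j}$ at source $j$ and its senders, and to 0 at the receivers and the base station.

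### 3.3 The Satisfiable Case

**Proposition 4** *If the instance has value 1, there is a schedule of core links in which, for every $j$, the links of level $j$ have total rate at least $\Delta^{j-1}/729$. Its weight is therefore at least $R/729$.*

*Proof:* Fix a labeling that satisfies every edge. Mark the cells that pair a vertex with its label. These form a fraction $1/R$ of $\Omega$. Call a cluster *open* if its word contains no marked cell. The fraction of level-$j$ clusters that are open is $(1-1/R)^{j-1}\ge1/3$.

In each open cluster $\sigma$ of level $j$, activate the $n_j$ senders whose type $(e,a,\xi,\xi')$ has $(u,a)$ marked. Such a sender transmits to $\sigma(v,b)\xi'$, where $(v,b)$ is marked. The link exists because $e$ is satisfied.

Consider a receiver $y$ of level $j$ that is in use, and an active sender of level $k$. The first marked cell in the address of $y$ is a right cell at position $j$. The first marked cell in the address of the sender is a left cell at position $k$. Hence the two addresses first differ at some position $i\le\min(j,k)$.

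For given $i$ and $k$, these senders belong to at most $\Delta^{k-i}$ clusters. The case $i=j=k$ is the cluster of $y$ itself, which contributes received power at most 1 by (5). By (7), all other cases together contribute at most

$$\Delta^4\sum_{(i,k)\ne(j,j)}K^{-(j-i)}\Big(\frac\Delta K\Big)^{k-i}\le\Delta^4\Big[\Big(1-\frac\Delta K\Big)^{-2}-1\Big]\le\frac{6\Delta^5}K\le1 .$$

The denominator in (1) is thus at most 3. By (5), every active link of level $j$ has rate at least $1/(243n_j)$. Each open cluster therefore delivers at least $1/243$. *Q.E.D.*

### 3.4 The Unsatisfiable Case

**Proposition 5** *If the instance is $\eta$-sound, every vector of $\mathrm{Co}(\mathcal R)$ has weight at most $169\eta R$.*

*Proof:* By Section 2, it suffices to consider a schedule. Switching off its feeder links cannot lower its weight, so we assume that it uses only core links.

For a cluster $\sigma$ of level $j$, let $m(\sigma)n_j$ be the number of its active senders, and let $Y(\sigma)$ be the sum of their rates. Note that $m(\sigma)\le R$. Let $I(y)$ be the total power received at $y$ from all active senders.

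An active link $(t,y)$ of $\sigma$ has $G(t,y)\le\min(1,I(y))$. Hence, by (5), its rate is

$$\frac{G(t,y)}{1+I(y)-G(t,y)}\le\frac1{n_j\max(1,I(y))}. \tag{9}$$

Also $I(y)\ge m(\sigma)/81$ by (5). Therefore,

$$Y(\sigma)\le\min(m(\sigma),81). \tag{10}$$

Call $\sigma$ *live* if $Y(\sigma)>\eta$. A live cluster has $m(\sigma)>\eta$ by (10), and it has a receiver with $I(y)\le R/\eta$ by (9).

We say that $\sigma$ *owns* an address if $\sigma$ is the longest live cluster that is a prefix of that address. Let $z(\sigma)$ be the fraction of the addresses extending $\sigma$ that $\sigma$ owns. Since an address has at most one owner,

$$\sum_{j=1}^R\ \sum_{\sigma\in\Omega^{j-1}}\Delta^{1-j}z(\sigma)\le1. \tag{11}$$

Fix a live cluster $\sigma$ of level $j$. We bound the rates of its active links in three groups.

*Links whose receiver has an address not owned by $\sigma$.* The address of this receiver $y$ extends a live cluster $\tau$ of some level $k>j$. Applying (6) with $i=k$ to the active senders of $\tau$ gives

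$$I(y)\ge\eta K^{k-j}/81\ge R/\eta .$$

By (9), these links have total rate at most $\eta$.

*Links whose sender has an address not owned by $\sigma$.* Let $\tau$ be a live cluster of level $k>j$ that extends $\sigma$. It has a receiver $y$ with $I(y)\le R/\eta$. By (6), each active sender of $\sigma$ whose address extends $\tau$ contributes at least $K^{k-j}/(81n_j)$ to $I(y)$. So there are at most $81(R/\eta)K^{j-k}n_j$ such senders. For each $k$, there are at most $\Delta^{k-j}$ choices of $\tau$. By (9), these links have total rate at most

$$\frac{81R}\eta\sum_{l\ge1}\Big(\frac\Delta K\Big)^l\le\frac{162R\Delta}{\eta K}\le\eta .$$

*Links with both addresses owned by $\sigma$.* Clone the instance, indexing the copies on each side by $\Omega^{R-j}$. Define the lists

$$A_{u,\xi}=\{a:\sigma\text{ owns }\sigma(u,a)\xi\},\qquad B_{v,\xi'}=\{b:\sigma\text{ owns }\sigma(v,b)\xi'\}.$$

Their average sizes sum to $2Rz(\sigma)$. The sender of a link in this group has a type $(e,a,\xi,\xi')$ with $a\in A_{u,\xi}\cap\pi_e(B_{v,\xi'})$. The number of senders of such types is

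$$n_j\,\mathbb E\,|A_{u,\xi}\cap\pi_e(B_{v,\xi'})|.$$

If $2Rz(\sigma)\le1/\eta$, then Proposition 3 and (9) bound the total rate of this group by $5\eta$.

We have shown that $Y(\sigma)\le7\eta$ when $2Rz(\sigma)\le1/\eta$. Otherwise (10) gives $Y(\sigma)\le81\le162\eta Rz(\sigma)$. Hence every cluster, live or not, satisfies

$$Y(\sigma)\le7\eta+162\eta R\,z(\sigma).$$

Multiply by $\Delta^{1-j}$ and sum over all clusters. By (11), the weight is at most $7\eta R+162\eta R$. *Q.E.D.*

### 3.5 From Scheduling to Rate Control

*Proof of Proposition 1:* Propositions 4 and 5 give a gap of $\Omega(1/\eta)$ for (3). We first show the same for (2).

In the satisfiable case, use the schedule of Proposition 4 for half of the time. By (5), each sender and each receiver carries rate at most 1 in this schedule. It is therefore enough to activate each feeder link alone for a fraction $1/(2N)$ of the time. Hence the rates $x_j=\Delta^{j-1}/1458$ are feasible.

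In the $\eta$-sound case, note that every route of user $j$ crosses a core link of level $j$. By the arithmetic-geometric mean inequality and Proposition 5, every $\vec x\in\Lambda$ satisfies

$$\Big(\prod_{j=1}^R\Delta^{1-j}x_j\Big)^{1/R}\le\frac1R\sum_{j=1}^R\Delta^{1-j}x_j\le169\eta .$$

Thus an approximation of either problem within a factor smaller than $1/(1458\cdot169\,\eta)$ distinguishes the two cases.

For part a), take a small enough constant $\eta$ in Proposition 2a). Since $R$ is constant, (8) shows that $N$ is polynomial.

For part b), assume $\delta<1$ and use Proposition 2b) with $\epsilon=\delta/3$. By (8), $\log N=O(n^{2\epsilon})$. With $c=\beta/(3\epsilon)$, we get $(\log N)^c=O(n^{2\beta/3})=o(1/\eta)$. An approximation within $(\log N)^c$ would therefore decide 3SAT in time $2^{O(n^{2\epsilon})}$, contradicting Assumption H.

For part c), the bound of Proposition 5 remains valid because $\ln(1+s)\le s$. The schedule of Proposition 4 keeps at least half of its weight, because all its SIRs are at most 1. *Q.E.D.*

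These networks have only polynomially many routes, so the result also covers the route-dependent formulation of [1]. Further, all senders are identical. For problem (3), the unequal gains of the receivers can equally be read as unequal noise powers.

## 4 The Upper Bound

We next show that a power of $\log N$ is the correct order, and that it remains so in higher dimensions.

**Proposition 6** *Consider the model of Section 2 in any metric space, with any link set, antenna gains and power limits. There are randomized polynomial-time algorithms that, with probability at least $2/3$,*

*a) approximate (3) within $O(\log^5N)$;*

*b) approximate (2) within $O(\log^5N)$.*

The algorithm replaces the metric by a tree, at a cost of $O(\log^4N)$. It then divides the links into $O(\log N)$ classes, and solves each class within a constant factor by dynamic programming. The details are in Appendix B.

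Under Assumption H, Propositions 1 and 6 show that the best polynomial-time ratio for each of (2) and (3) is $(\log N)^{\Theta(1)}$.

## 5 Conclusion

We have shown that the search over power allocations in [1] has no polynomial-time substitute with a constant worst-case loss, unless P = NP. The obstruction already appears on a line with one base station, when the link set is prescribed and the antenna gains may differ. It affects the proportionally fair rates as well as the dual subproblem. Under Assumption H, the unavoidable loss is polylogarithmic.

Two questions remain. We have not determined the exponent, and our value of $c$ is small. We also do not know whether the loss is unbounded for identical antennas, since our construction uses a different receiver gain at each level.

## Appendix

## A Proof of Proposition 2

We use one observation in both parts. Suppose that every $f$ of mean zero satisfies

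$$\mathbb E_v\big(\mathbb E[f(u)\mid v]\big)^2\le\lambda^2\,\mathbb Ef^2. \tag{12}$$

Then (4) follows from the Cauchy-Schwarz inequality.

**Proof of part a):** By the PCP theorem and parallel repetition [17], in the regular form of [18], it is NP-hard to distinguish value 1 from value at most $\eta^{11}$, with a constant number of labels. Start with such an instance.

Replace $V$ by $V^T$, where $T=\eta^{-4}$, and label tuples of vertices by tuples of labels. For every tuple $(v_1,\dots,v_T)$, every $i$ and every edge $e=(u,v_i)$, join the tuple to $u$ by an edge that applies $\pi_e$ to the $i$-th label.

Regularity and value 1 are preserved. The value cannot increase. Indeed, once $U$ is labeled, the $i$-th label does no better than the best label for $v_i$, and $v_i$ is uniform. Finally, the conditional expectation in (12) is an average of $T$ independent variables of mean zero and variance at most $\mathbb Ef^2$. Hence we can take $\lambda=T^{-1/2}=\eta^2$.

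**Proof of part b):** We combine the zero test of Amireddy et al. [14] with the standard device of passing a curve through the queries. Let $h=\lceil4/\epsilon\rceil$, $d=3h^2$ and $m=\lceil n^{1/h}\rceil$. Let $\mathbb F$ be a field of large prime order $q$, to be fixed at the end.

*A polynomial identity.* Let $H\subset\mathbb F^{mh}$ consist of the points whose $h$ blocks are standard basis vectors. Every function on $H$ extends to a polynomial of degree at most $h$. Name the variables of the formula by distinct points of $H$. Assign a clause to each $x\in H$ so that every clause occurs.

Let $\phi_l(x)\in H$ be the $l$-th variable of that clause, and let $s_l(x)\in\{0,1\}$ be the value of this variable that satisfies the clause. Extend these maps coordinatewise to polynomials of degree at most $h$. Let $\gamma(x)$ be the list, over all blocks $a$, of the polynomials

$$x_{ai}x_{ai'}\ \ (i<i'),\qquad x_{ai}^2-x_{ai},\qquad \sum_ix_{ai}-1 .$$

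They all vanish on $H$. The point $(x,\gamma(x))$ lies in $\mathbb F^k$, where $k=O(hm^2)$. For a polynomial $\Psi$ on $\mathbb F^k$, consider the equation

$$\Psi(x,\gamma(x))-\Psi(x,0)=\prod_{l=1}^3\big(\Psi(\phi_l(x),0)-s_l(x)\big). \tag{13}$$

Suppose that the formula is satisfiable, and let $f$ extend a satisfying assignment. Then $P=\prod_l(f\circ\phi_l-s_l)$ has degree at most $d$ and vanishes on $H$. Subtract multiples of the first two kinds of generators until each monomial has degree at most one in each block. Then use the third kind to supply the missing blocks. No step exceeds degree $d$.

The coefficients of the remainder are its values on $H$, so the remainder is zero. Thus $P=\sum_iQ_i\gamma_i$ with $\deg Q_i<d$. The polynomial $\Psi(x,y)=f(x)+\sum_iQ_i(x)y_i$ has degree at most $d$ and satisfies (13) for every $x$.

Conversely, suppose that some $\Psi$ satisfies (13) on all of $H$. The left side vanishes there. Hence setting a variable $x$ to true exactly when $\Psi(x,0)=1$ satisfies the formula. For an unsatisfiable formula, the Schwartz-Zippel lemma therefore shows that each $\Psi$ of degree at most $d$ satisfies (13) on at most a fraction $3dh/q$ of $\mathbb F^{mh}$.

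*The instance.* Let $C_x$ be the curve of degree at most 4 that passes, at $t=1,\dots,5$, through the five arguments of $\Psi$ in (13). Let $U=\mathbb F^k$, with labels in $\mathbb F$. Let $V$ consist of all $v=(x,w,w')\in\mathbb F^{mh}\times\mathbb F^k\times\mathbb F^k$, and put

$$\Gamma_v(t,a,b)=C_x(t)+aw+bw'.$$

A label of $v$ is a polynomial $p(t,a,b)$ of total degree at most $4d$, and degree at most $d$ in $b$. Its values $p(1,0,0),\dots,p(5,0,0)$ must satisfy (13) at $x$, in place of the five values of $\Psi$.

For each $(t,a,b)$ with $a\ne0$, join $v$ to $u=\Gamma_v(t,a,b)$ with the map $p\mapsto p(t,a,b)$. Both label sets embed in $[R]$ for $R=q^{(4d+1)^3}$. Unused labels satisfy no edge.

For fixed $(t,a,b)$ and random $v$, the point $u$ is uniform, so the graph is regular on each side. If the formula is satisfiable, the labels $\Psi(u)$ and $\Psi\circ\Gamma_v$ satisfy every edge.

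Two independent random edges at a random $v$ have independent uniform ends in $U$, unless their pairs $(a,b)$ are proportional. This exception has probability $1/q$, and each end is still uniform when it occurs. Hence (12) holds with $\lambda=q^{-1/2}$.

*The value in the unsatisfiable case.* We use the following case of the line-point test [15, Theorem 1.5]. There is an absolute constant $\tau\in(0,1]$ with the following property, in every dimension $k$. Let $(d/q)^\tau<\zeta<1/3$, and assign to each line of $\mathbb F^k$ a univariate polynomial of degree at most $d$. Suppose that a function agrees with this table, at a random point of a random line, with probability at least $3\zeta$. Then it agrees with one polynomial of degree at most $d$ on at least a fraction $2\zeta$ of $\mathbb F^k$.

Take $\zeta=q^{-\tau/4}$, and fix labels $A(u)$ and $p_v$. List the polynomials $\Psi_1,\dots,\Psi_\ell$ of degree at most $d$ that agree with $A$ on at least a fraction $\zeta$ of the points. Two of them agree with each other on at most a fraction $d/q$. If there were $\lceil2/\zeta\rceil$ of them, inclusion-exclusion would give $1\ge2-\lceil2/\zeta\rceil^2d/q$, which is false for large $q$. So $\ell\le2/\zeta$.

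Let $X$ be the set of points where $A$ agrees with some $\Psi_i$. Define $A'(u)=u_1^{d+1}$ on $X$, and $A'=A$ elsewhere. Every polynomial of degree at most $d$ agrees with $A'$ on a fraction smaller than $\zeta+(d+1)/q<2\zeta$. Hence even the best table of lines agrees with $A'$ with probability below $3\zeta$.

Fix $x$, $t$ and $a\ne0$, and condition on $w'\ne0$. Then $b\mapsto\Gamma_v(t,a,b)$ is a uniformly random line, and $p_v(t,a,\cdot)$ has degree at most $d$. Thus the satisfied edges with $u\notin X$ form at most a fraction $3\zeta+q^{-k}$ of all edges.

A satisfied edge with $u\in X$ has $p_v(t,a,b)=\Psi_i(\Gamma_v(t,a,b))$ for some $i$. If $p_v=\Psi_i\circ\Gamma_v$ as polynomials, then $\Psi_i$ satisfies (13) at $x$, which has probability at most $3dh/q$. Otherwise the two polynomials agree on at most a fraction $4d/(q-1)$ of the edges at $v$. For large $q$, the value is therefore at most

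$$3\zeta+q^{-k}+\frac2\zeta\Big(\frac{3dh}q+\frac{4d}{q-1}\Big)\le4\zeta .$$

*The parameters.* Let $\epsilon'=\epsilon/(4d+1)^3$, choose $q$ between $n^{\epsilon'}/2$ and $n^{\epsilon'}$, and put $\beta=\tau\epsilon'/50$. Then $R\le n^\epsilon$. Since $k=O(n^{\epsilon/2})$, the construction takes time $q^{O(k)}\mathrm{poly}(n)\le2^{n^\epsilon}$ for large $n$. For large $n$, we also have $4\zeta\le\eta^{11}$ and $q^{-1/2}\le\eta^2$. *Q.E.D.*

## B Proof of Proposition 6

**Proof of part a):** We use repeatedly that removing links from a schedule cannot lower the rates of the other links.

*Reduction to a tree.* We apply the following result of Mendel and Naor [16, Theorem 3.2 and the proof of Lemma 2.1]. One can sample, in polynomial time, an ultrametric $\mathrm{dist}'\ge\mathrm{dist}$ on the nodes and a set $X$ of nodes, with two properties. Each node lies in $X$ with probability at least a positive absolute constant. Further, $\mathrm{dist}'(i,j)\le O(\log N)\,\mathrm{dist}(i,j)$ for every $i$ and every $j\in X$.

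Independently, make each node a sender or a receiver by a fair coin. Keep only the links from senders to receivers in $X$. Each link survives with constant probability. Hence, with constant probability, a constant fraction of the optimal weight survives.

Now use $\mathrm{dist}'$ in the denominator of (1). This raises the rate of each surviving link by a factor between 1 and $O(\log^4N)$. It remains to approximate the modified problem within $O(\log N)$. Repetition then makes the failure probability exponentially small.

Represent $\mathrm{dist}'$ by a rooted binary tree whose leaves are the nodes, so that $\mathrm{dist}'(i,j)$ is the label of the lowest common ancestor. Give the leaves label 1. Give each edge the factor $(\text{label of child}/\text{label of parent})^2$. The factors on the path from $i$ to $j$ then have product $\mathrm{dist}'(i,j)^{-4}$.

We can thus view an active sender $i$ as emitting a signal of strength $g_iP_{i,\max}$, which is multiplied by the factor of each edge that it crosses. The *flux* on a directed edge is the total strength just after the crossing.

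*Classes of links.* We cut the tree in rounds, removing at most one edge from each component per round, in the manner of [19].

- In odd rounds, split each component with at least two vertices into parts of at most $3/4$ of its size.
- In even rounds, split each component that touches four removed edges so that each part keeps two of them.

Both steps are possible because all degrees are at most three. Every component always touches at most four removed edges, and the process ends after $O(\log N)$ rounds.

Name the two parts of each split component $C$ as $C^+$ and $C^-$. Classify each link by the round in which its ends are separated and by its direction, as is done for tree orientation [20]. One of these $O(\log N)$ classes carries a fraction $\Omega(1/\log N)$ of the optimal weight. It therefore suffices to approximate one class within a constant. Fix a class, consider the components just before its round, and assume that its links go from $C^+$ to $C^-$.

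*The dynamic program.* Assign a *budget* to each direction of each edge between components. A budget is zero or an integer power of $1+1/(2N)$. It suffices to allow the range from the smallest possible positive flux to three times the largest, which contains polynomially many such powers.

Evaluate a choice of links in $C$ as if all incoming fluxes equaled their budgets. Call the resulting weight its *nominal weight*. Call the choice *admissible* if the resulting outgoing fluxes are within their budgets.

The flux leaving $C$ on an edge depends only on the senders in $C$ and on the fluxes entering through the other edges. These dependencies are acyclic. By induction, if all choices are admissible, the true fluxes are within their budgets. The true weight is then at least the total nominal weight.

Conversely, take an optimal schedule of the class. Define its budgets in the same inductive order, rounding up at each step. Each budget is at most $(1+1/(2N))^{2N}<3$ times the true flux. Hence the total nominal weight is at least a third of the optimum.

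Each component involves at most eight budgets. Suppose that we can approximate its best admissible choice within a constant for every value of these budgets. Dynamic programming on the tree of components then selects the budgets that maximize the sum of these approximate values. This gives a constant approximation for the class.

*The problem inside one component.* For fixed budgets, admissibility consists of at most four knapsack constraints on the set of active senders. Let $y_i$ be the strength with which sender $i$ enters $C^-$, and let $Y$ be the sum of $y_i$ over the active senders of $C$. Link $(i,j)$ has nominal weight

$$\frac{a_{ij}}{b_j+c_j(Y-y_i)},$$

where $a_{ij}\ge0$ and $b_j,c_j>0$ are known.

In an optimal choice, at most one sender has $y_i>Y/2$. If it carries half of the weight, then the best admissible single link gives a 2-approximation. Otherwise, guess a power of two $Y'$ with $Y\le Y'<2Y$. Give sender $i$ the profit $\max_ja_{ij}/(b_j+c_jY')$, and add the constraint $\sum y_i\le Y'$.

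Every feasible set has nominal weight at least its profit. The optimal choice has profit at least $1/8$ of its nominal weight, because $Y-y_i\ge Y'/4$ whenever $y_i\le Y/2$.

It remains to approximate a knapsack problem with five constraints. Discard the items that are infeasible alone. A basic optimal solution of the linear relaxation has at most five fractional variables. The better of its integral part and the best single item is therefore a 6-approximation. This proves part a).

**Proof of part b):** We use the ellipsoid method with approximate separation [21]. Let $\rho$ be the ratio of part a), and make the failure probability of each call exponentially small.

We may assume that every user has a route. Serving one link at a time then gives every user rate at least $2^{-\mathrm{poly}}$, where the polynomial is in the input size. Since $x_s\le M_s$, the optimal rates also have a computable lower bound of this form. Impose that bound, and replace $\ln$ by its linear interpolation between powers of two. This lowers each utility by less than $\ln2$.

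For a target $T$, let $Z_T$ be the polytope of link-load vectors, with entries at most $\sum_sM_s$, of flows whose modified utility is at least $T$. We can optimize over $Z_T$ by linear programming. If it is empty, $T$ is unattainable. Otherwise, run the ellipsoid method on the system

$$\vec w\ge0,\qquad \vec w\cdot\vec z\ge1\ \text{ for all }\vec z\in Z_T,\qquad \vec w\cdot\vec r\le\frac1{2\rho}\ \text{ for all schedules }\vec r,$$

using part a) to search for violated constraints of the last kind.

If some $\vec w$ is accepted, then every schedule has weight at most $1/2$, while every $\vec z\in Z_T$ has weight at least 1. Hence $T$ is unattainable.

Otherwise the method finds polynomially many schedules that already make the system infeasible. By the separating hyperplane theorem, some $\vec z\in Z_T$ is then dominated by $2\rho$ times a convex combination of these schedules and the empty schedule. A linear program finds the corresponding flow. Dividing it by $2\rho$ gives feasible rates of utility at least $T-S\ln(2\rho)$.

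Binary search on $T$, to accuracy 1, now approximates (2) within $O(\rho)$. *Q.E.D.*

## References

[1] X. Lin and N. B. Shroff, "Joint Rate Control and Scheduling in Multihop Wireless Networks," in *Proceedings of the IEEE Conference on Decision and Control*, 2004.

[2] L. Tassiulas and A. Ephremides, "Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks," *IEEE Transactions on Automatic Control*, vol. 37, no. 12, 1992.

[3] M. J. Neely, E. Modiano, and C. E. Rohrs, "Dynamic Power Allocation and Routing for Time Varying Wireless Networks," in *Proceedings of IEEE INFOCOM*, 2003.

[4] R. L. Cruz and A. V. Santhanam, "Optimal Routing, Link Scheduling and Power Control in Multi-hop Wireless Networks," in *Proceedings of IEEE INFOCOM*, 2003.

[5] X. Lin and N. B. Shroff, "The Impact of Imperfect Scheduling on Cross-Layer Congestion Control in Wireless Networks," *IEEE/ACM Transactions on Networking*, vol. 14, no. 2, 2006.

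[6] Z.-Q. Luo and S. Zhang, "Dynamic Spectrum Management: Complexity and Duality," *IEEE Journal of Selected Topics in Signal Processing*, vol. 2, no. 1, 2008.

[7] O. Goussevskaia, M. M. Halldórsson, and R. Wattenhofer, "Algorithms for Wireless Capacity," arXiv:1203.0536.

[8] O. Goussevskaia, Y. A. Oswald, and R. Wattenhofer, "Complexity in Geometric SINR," in *Proceedings of ACM MobiHoc*, 2007.

[9] T. Kesselheim, "A Constant-Factor Approximation for Wireless Capacity Maximization with Power Control in the SINR Model," arXiv:1007.1611.

[10] T. Kesselheim, "Approximation Algorithms for Wireless Link Scheduling with Flexible Data Rates," arXiv:1205.1331.

[11] M. M. Halldórsson and T. Tonoyan, "How Well Can Graphs Represent Wireless Interference?" in *Proceedings of ACM STOC*, 2015, arXiv:1411.1263.

[12] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination Can Be Hard: Approximability of the Unique Coverage Problem," *SIAM Journal on Computing*, vol. 38, no. 4, 2008.

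[13] A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan, "On Quadratic Programming with a Ratio Objective," arXiv:1101.1710.

[14] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard, "Ideals, Macaulay Bases, and PCPs," arXiv:2511.03703.

[15] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan, "An Improved Line-Point Low-Degree Test," in *Proceedings of IEEE FOCS*, 2024, arXiv:2311.12752.

[16] M. Mendel and A. Naor, "Ramsey Partitions and Proximity Data Structures," *Journal of the European Mathematical Society*, vol. 9, no. 2, 2007, arXiv:cs/0511084.

[17] R. Raz, "A Parallel Repetition Theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.

[18] U. Feige, "A Threshold of ln n for Approximating Set Cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

[19] G. N. Frederickson, "Data Structures for On-Line Updating of Minimum Spanning Trees, with Applications," *SIAM Journal on Computing*, vol. 14, no. 4, 1985.

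[20] A. Medvedovsky, V. Bafna, U. Zwick, and R. Sharan, "An Algorithm for Orienting Graphs Based on Cause-Effect Pairs and Its Applications to Orienting Protein Networks," in *Proceedings of WABI*, 2008.

[21] K. Jansen, "Approximate Strong Separation with Application in Fractional Graph Coloring and Preemptive Scheduling," *Theoretical Computer Science*, vol. 302, 2003.
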